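\documentclass{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath, amssymb, amsthm, enumerate}
\usepackage[section]{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Zp}{\mathbb{Z}_p}
\newcommand{\Qp}{\mathbb{Q}_p}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\M}{M}
\DeclareMathOperator{\tr}{trace}
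\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\comp}{comp}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\ord}{ord}

\newcommand{\latticeTheorem}{
Let $M\in\M_n(\Zp)$ and $N\geq 1$.
\begin{enumerate}[(a)]
\item If $N\geq 2d(M)$, or if $N\geq\max\{3,\,2d(M)-1\}$, then the characteristic polynomials of the lifts of $M+O(p^N)$ are exactly the elements of $\chi_M+p^N\Lambda_M$.
\item If $N\geq 2d(M)$, then two lifts with the same characteristic polynomial are conjugate by an element of $I+p\M_n(\Zp)$.
\end{enumerate}}

\newcommand{\mainTheorem}{\leavevmode
\begin{enumerate}[(a)]
\item Suppose that $N\geq\max\{3,\,2d(M)-1\}$. Then Algorithm~\ref{algo: main} computes $\nu_N(M)$, together with a basis modulo $p^N$ of the generalized $0$-eigenspace of a lift attaining it. It is deterministic and runs in time polynomial in $n$, $N$ and $\log p$.
\item Fix $p$, a real number $0<\varepsilon<1/2$, and integers $N,\delta$ with $4\leq N\leq 2\delta-2$. Among matrices with $d(M)\leq\delta$, it is NP-hard to distinguish $\nu_N(M)\geq n^{1-\varepsilon}$ from $\nu_N(M)\leq n^{\varepsilon}$.
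\end{enumerate}}

\newcommand{\threeDigits}{
Fix $p$. It is NP-complete to decide whether $M+O(p^3)$ has a nilpotent lift. It is also NP-complete to decide whether $MU=UT+O(p^3)$ for some $U\in\GL_n(\Zp)$ and some upper triangular $T\in\M_n(\Zp)$.}

\begin{document}
\title{A sharp precision threshold for $p$-adic spectra and generalized eigenspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A $p$-adic matrix known to $N$ digits stands for all of its lifts. We ask which spectra these lifts have, and how large their generalized $0$-eigenspace can be. Let $p^{-d}$ be the distance from the matrix to the derogatory matrices. For $N\geq\max\{3,2d-1\}$, in any dimension, we prove that the characteristic polynomials of the lifts form exactly the lattice coset predicted by first-order analysis, and we compute a largest generalized $0$-eigenspace in polynomial time. The threshold is sharp to the digit. For a fixed prime and fixed integers with $4\leq N\leq 2\delta-2$, the largest dimension is NP-hard to approximate within a factor $n^{1-\varepsilon}$ on $n\times n$ matrices with $d\leq\delta$. With no bound on $d$, the existence of a triangular Schur form is NP-complete at three digits.
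\end{abstract}

\maketitle

\section{Introduction}\label{sec: intro}

Multiple eigenvalues are a classical source of difficulty in matrix computations. The Jordan structure of a matrix is destroyed by almost every perturbation, so one looks instead for the most degenerate structure that is consistent with the data \cite{GW76}. The usual tool is a staircase algorithm, which removes one approximate kernel after another, and which is known to fail on some inputs \cite{EM00}.

The same difficulty arises over $\Qp$. Kulkarni and Vaccon \cite{KV20}, building on \cite{Kul19}, give a $QR$-algorithm that converges super-linearly when the characteristic polynomial is square-free and split modulo $p$. For clustered eigenvalues they point out two obstacles. The coefficients of the characteristic polynomial, taken to the precision of the input, do not carry all of the information about the spectrum. Moreover, the kernel of a power of the matrix need not reveal the generalized $0$-eigenspace. To address the second obstacle they give a $p$-adic staircase algorithm \cite[Section~3]{KV20}.

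Both obstacles concern what the input determines. Call $M'$ a \emph{lift} of $M+O(p^N)$ if $M'\in M+p^N\M_n(\Zp)$. A staircase algorithm finds the generalized $0$-eigenspace of one lift, but another lift may have a larger one. The best bound that the data allow on the multiplicity of the eigenvalue $0$ is
\[
\nu_N(M):=\max\{\dim\ker (M')^n : M'\text{ is a lift of }M+O(p^N)\}.
\]
This article is about the following question.

\begin{problem}\label{problem: main}
Given $M+O(p^N)$ with $M\in\M_n(\Zp)$, describe the characteristic polynomials of its lifts. Compute $\nu_N(M)$ and a generalized $0$-eigenspace of that dimension.
\end{problem}

First-order analysis suggests an answer. Let $\Lambda_M$ be the $\Zp$-span of the entries of $\adj(xI-M)$. This is the image of $\M_n(\Zp)$ under the differential of $M\mapsto\chi_M$. Caruso, Roe and Vaccon \cite{CRV15, CRV17} showed that if $M$ has a cyclic vector and $N$ is large enough, then the characteristic polynomials of the lifts form the coset $\chi_M+p^N\Lambda_M$. Their method needs the error to be smaller than the radius of a ball contained in $\Lambda_M$. This asks for about $n$ digits even when $M$ is $p$ times a Jordan block (Example~\ref{ex: scaled Jordan}).

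We find the exact threshold in terms of a single invariant, and it does not involve $n$. Let $p^{-d(M)}$ be the distance from $M$ to the derogatory matrices over $\overline{\Qp}$, that is, to those with an eigenspace of dimension at least two.

\begin{theorem*}[\ref{thm: lattice}]
\latticeTheorem
\end{theorem*}

Thus, once the error is at most the square of the distance to the derogatory matrices, the lifts up to integral conjugacy are parametrized by an explicit lattice coset. Both parts can fail at $N=2d(M)-2$ (Example~\ref{ex: two clusters}). Our main theorem shows that the complexity of Problem~\ref{problem: main} changes at the same digit.

\begin{theorem*}[\ref{thm: main}]
\mainTheorem
\end{theorem*}

The two cases cover every pair of integers $(N,\delta)$ with $N\geq4$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm, of staircase type or otherwise, always comes close to the largest generalized eigenspace below the threshold. The polynomial time algorithm uses the bound on $d(M)$ as a promise. Without such a bound, very few digits make the Schur form itself hard.

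\begin{theorem*}[\ref{thm: three digits}]
\threeDigits
\end{theorem*}

To prove Theorem~\ref{thm: lattice}, we do not estimate the size of the higher-order terms of $\chi_{M+p^NE}$. We show directly that they lie in $p^N\Lambda_M$. This is a division problem in the two-dimensional ring $\Zp[x]$. We solve it locally on a blow-up where $xI-M$ has a Smith form, and then glue. The argument is modelled on the cohomological proofs of the Brian\c{c}on--Skoda theorem \cite{LT81, Lip94}, and the factor $2$ has a counterpart in van der Put's non-archimedean corona theorem \cite{vdP74}. The point here is that the loss depends on one singular value, and not on the whole ideal of cofactors. Part (b) continues a line of results saying that finitely many digits determine an integral conjugacy class; see \cite{AO83}.

The hardness proofs use a diagonal scaling, as in Lidskii's perturbation theory \cite{MBO97}, under which only one corner of a perturbation is dominant. For Theorem~\ref{thm: three digits} this leads to a special case of pole placement by static output feedback. Fu \cite{Fu04} proved that the general case is NP-hard over the reals. We give our own reductions.

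The article is arranged as follows. Section~\ref{sec: background} collects background and two examples. Section~\ref{sec: division} solves the division problem, and Section~\ref{sec: lattice} deduces Theorem~\ref{thm: lattice}. The reductions are in Section~\ref{sec: hardness}. Section~\ref{sec: main} contains the algorithm and the proof of Theorem~\ref{thm: main}. In Section~\ref{sec: practicality} we show that $d(M)$ is usually small.

\subsection{Notation}

Throughout, $n\geq2$ and $R:=\Zp[x]$. The valuation $v$ on $\overline{\Qp}$ satisfies $v(p)=1$, and $\|\cdot\|$ is the largest absolute value of an entry. For $M\in\M_n(\Zp)$ we put $A:=xI-M$, and we write $I_j\subseteq R$ for the ideal of $j\times j$ minors of $A$, with $I_0=R$. For $E\in\M_n(R)$ we expand
\begin{equation}\label{eq: expansion}
\det(A+E)=\chi_M+\tau(E)+Q_2(E)+\dots+Q_n(E),\qquad \tau(E):=\tr(\adj(A)E).
\end{equation}
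Here $Q_j$ is a form of degree $j$ in the entries of $E$. Its non-zero coefficients are, up to sign, minors of $A$ of size $n-j$. We have $\Lambda_M=\tau(\M_n(\Zp))$.

\subsection{The depth of a matrix}

\begin{definition}
The \emph{depth} of $M\in\M_n(\Zp)$ is the number $d(M)\in[0,\infty]$ such that $p^{-d(M)}$ is the infimum of $\|M-M'\|$ over the derogatory $M'\in\M_n(\overline{\Qp})$. An integer $N\geq1$ is \emph{sufficient} for $M$ if $N\geq2d(M)$ or $N\geq\max\{3,\,2d(M)-1\}$.
\end{definition}

Write $s_1(B)\mid\dots\mid s_n(B)$ for the invariant factors of a matrix $B$ over $\overline{\Zp}$. The distance from $B$ to the matrices of rank at most $n-2$ is $|s_{n-1}(B)|$, so
\begin{equation}\label{eq: depth}
d(M)=\sup_{z\in\overline{\Zp}}v\bigl(s_{n-1}(zI-M)\bigr).
\end{equation}
The depth is $0$ exactly when $M \bmod p$ has a cyclic vector. This includes the matrices in the main theorem of \cite{KV20}. A sufficient $N$ is larger than $d(M)$, and then all lifts of $M+O(p^N)$ have the same depth.

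\section{Background}\label{sec: background}

\subsection{Triangular forms and companion matrices}

The next lemma is standard. For pairwise coprime factors it is proved in \cite[Section~3]{KV20}.

\begin{lemma}\label{lem: flags}
Let $M\in\M_n(\Zp)$ and let $\chi_M=f_1\cdots f_r$ with the $f_i\in\Zp[x]$ monic. There is a $U\in\GL_n(\Zp)$ such that $U^{-1}MU$ is block upper triangular, with diagonal blocks of characteristic polynomials $f_1,\dots,f_r$.
\end{lemma}

\begin{proof}
The primary decomposition gives a flag of invariant subspaces of $\Qp^n$ with the required quotients. Its intersection with $\Zp^n$ is a flag of direct summands.
\end{proof}

Let $P=x^mI+\sum_{j<m}P_jx^j$ be a square matrix polynomial. Its \emph{companion matrix} $\comp(P)$ acts on $m$ blocks of coordinates by
\[
(\xi_0,\dots,\xi_{m-1})\longmapsto\Bigl(-\sum_jP_{m-1-j}\xi_j,\ \xi_0,\ \dots,\ \xi_{m-2}\Bigr).
\]
The matrix $xI-\comp(P)$ is equivalent to $I\oplus P$ over the polynomial ring, and has determinant $\det P$. The $(m-1,0)$ block of its inverse is $P^{-1}$.

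\subsection{Smith forms on a blow-up}\label{sec: blow-up}

We use the following facts on regular surfaces; see \cite[Resolution of Surfaces]{Stacks} and \cite[III.11.2]{Har77}. Let $\mathfrak a\subseteq R$ be an ideal with $R/\mathfrak a$ finite. There is a composition $X\to\operatorname{Spec}R$ of finitely many blow-ups, at closed points of residue characteristic $p$, such that $\mathfrak a\cO_X$ is invertible. The scheme $X$ is regular and integral. Writing $\cO:=\cO_X$, we have
\[
H^0(X,\cO)=R,\qquad H^1(X,\cO)=0,\qquad H^2(X,\mathcal G)=0\ \text{ for every coherent }\mathcal G.
\]

Suppose that $d(M)<\infty$. For $j<n$ the ideal $I_j$ contains $\chi_M$. It also contains a power of $p$, because $M$ is not derogatory. We may therefore take $\mathfrak a=I_1\cdots I_{n-1}$, and then each $I_j\cO$ is invertible. It follows that over each local ring of $X$ there is a Smith form
\begin{equation}\label{eq: Smith}
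A=U\Sigma V,\qquad \Sigma=\diag(s_1,\dots,s_n),\qquad s_1\mid s_2\mid\dots\mid s_n,
\end{equation}
with $U,V$ invertible. Indeed, some entry of $A$ generates $I_1$ locally and can serve as a pivot. The ideals of minors of the remaining block are the $s_1^{-1}I_{j+1}$, which are again principal, and we continue by induction. By the \emph{Smith coordinates} of a matrix $E$ we mean the entries of $U^{-1}EV^{-1}$. In these coordinates, $\tau$ and $Q_2$ are those of $\Sigma$ up to a unit.

Let $\cS\subseteq\cO$ be the invertible ideal generated locally by $s_{n-1}$. Let $F\subset X$ be the strict transform of the curve $p=0$, and let $\cF$ be its ideal. The curve $F$ maps isomorphically to $\operatorname{Spec}\Fp[x]$, so the sequence $0\to\cF\to\cO\to\cO_F\to0$ gives
\begin{equation}\label{eq: cohomology}
H^0(X,\cF)=pR,\qquad H^1(X,\cF)=0.
\end{equation}

\begin{lemma}\label{lem: divisibility}
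If $e,j\geq1$ are integers with $e\geq j\,d(M)$, then $p^e$ is a section of $\cS^j\cF$.
\end{lemma}

\begin{proof}
Since $X$ is regular, we can compare orders along prime divisors. The ideal $\cS$ is trivial away from the exceptional curves, and $p$ vanishes on $F$. It remains to see that $\ord_C\cS\leq d(M)\ord_Cp$ for each exceptional curve $C$.

Choose a regular closed point $y$ of $C$ that lies on no other component of $p=0$. Let $u,u'$ be regular parameters at $y$, with $u$ defining $C$. Both $p$ and $s_{n-1}$ are units times powers of $u$. The completion of $\cO_{X,y}/(u')$ is the ring of integers of a finite extension of $\Qp$. If $z$ is the image of $x$ in this ring, then \eqref{eq: Smith} specializes to a Smith form of $zI-M$. Hence $\ord_C\cS/\ord_Cp=v(s_{n-1}(zI-M))\leq d(M)$ by \eqref{eq: depth}.
\end{proof}

\subsection{Problematic examples}

Our first example has a very thin lattice but small depth.

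\begin{example}\label{ex: scaled Jordan}
Let $M=p\comp(x^n)$. The lattice $\Lambda_M$ has basis $p^jx^{n-1-j}$ for $0\leq j<n$. It contains the constant $p^e$ only when $e\geq n-1$. However, $d(M)=1$, so two digits are sufficient for every $n$.
\end{example}

The second shows that the threshold cannot be lowered.

\begin{example}\label{ex: two clusters}
Let $\delta\geq2$, let $a:=x^\delta$ and $b:=x^\delta+px^{\delta-1}+p^\delta$, and let $M:=\comp(\diag(a,b))$. Then $I_{n-1}=(a,b)$. The minimum of $\max\{|a(z)|,|b(z)|\}$ is $p^{-\delta}$, so $d(M)=\delta$. Put $N=2\delta-2$. From
\[
1/b\equiv p^{-\delta}-p^{1-2\delta}x^{\delta-1}\pmod a
\]
we see that $p^N\notin(a,b)$. Consider the two lifts
\[
\comp\begin{bmatrix}a&p^N\\p^N&b\end{bmatrix},\qquad \comp\begin{bmatrix}a&p^N\\0&b\end{bmatrix}.
\]
The first has characteristic polynomial $\chi_M-p^{2N}\notin\chi_M+p^N\Lambda_M$. The second has characteristic polynomial $\chi_M$, but its ideal of cofactors is $(a,b,p^N)$, so it is not $\GL_n(\Zp)$-conjugate to $M$.
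\end{example}

\section{Dividing by the adjugate}\label{sec: division}

In this section $M$ has finite depth $d$, and we keep the notation of Section~\ref{sec: blow-up}. We start with a criterion for gluing local solutions of a linear system.

\begin{lemma}\label{lem: gluing}
Let $\phi\colon R^a\to R^b$ be linear, and let $\cK$ be the kernel of the induced map $\cO^a\to\cO^b$. Let $\cK_0\subseteq\cK$ be generated by finitely many elements of $\ker\phi$, and assume that $\cS\cK\subseteq\cK_0$. Let $g\in R^b$ be such that $pg$ lies locally in $\phi(\cS\cF\cO^a)$. Then $g=\phi(E)$ for some $E\in R^a$ such that $pE$ is a section of $\cS\cO^a+\cK_0$.
\end{lemma}

\begin{proof}
On an affine cover of $X$, choose sections $E_\alpha$ of $\cS\cF\cO^a$ with $\phi(E_\alpha)=pg$. The differences $E_\alpha-E_\beta$ form a cocycle with values in
\[
\cK\cap\cS\cF\cO^a=\cS\cF\cK\subseteq\cF\cK_0 .
\]
The sheaf $\cF\cK_0$ is a quotient of a finite sum of copies of $\cF$. By \eqref{eq: cohomology} and the vanishing of $H^2$, its $H^1$ is zero. So there are sections $k_\alpha$ of $\cF\cK_0$ such that the $E_\alpha-k_\alpha$ glue. The result is a global section of $\cF\cO^a$, which is $pE$ for some $E\in R^a$ by \eqref{eq: cohomology}.
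\end{proof}

We apply the lemma twice. Let $\cN:=\cS\M_n(\cO)+A\M_n(\cO)+\M_n(\cO)A$.

\begin{proposition}\label{prop: division}
Let $1\leq j\leq n$, and let $e\geq\max\{1,jd\}$ be an integer. Let $g\in R$ have degree less than $n$ and be a section of $I_{n-j}\cO$. Then $p^{e-1}g\in\Lambda_M$. More precisely, $p^{e-1}g=\tau(E)$ for some $E\in\M_n(\Zp)$ such that $pE$ is a section of $\cN$.
\end{proposition}

\begin{proof}
Take $\phi=\tau\colon\M_n(R)\to R$. Let $\cK_0$ be generated by the matrices $AY$ and $YA$ with $\tr Y=0$. These lie in $\ker\tau$. In Smith coordinates, $\cK_0$ has the same description with $\Sigma$ in place of $A$, and up to a unit
\[
\tau(E)=s_1\cdots s_{n-1}\sum_i\frac{s_n}{s_i}E_{ii}.
\]
Let $e_{ik}$ denote the matrix units. Then $\cK$ has as a local basis the $e_{ik}$ with $i\neq k$ and the $e_{ii}-(s_n/s_i)e_{nn}$ with $i<n$. On the other hand, $\cK_0$ contains
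\[
\Sigma e_{ik}=s_ie_{ik},\qquad e_{ik}\Sigma=s_ke_{ik},\qquad \Sigma(e_{ii}-e_{nn})=s_i\bigl(e_{ii}-(s_n/s_i)e_{nn}\bigr).
\]
Since $\min\{i,k\}\leq n-1$ when $i\neq k$, we get $\cS\cK\subseteq\cK_0$.

By Lemma~\ref{lem: divisibility}, the element $p^eg$ lies locally in
\[
\cS^j\cF\,s_1\cdots s_{n-j}\subseteq\cS\cF\,s_1\cdots s_{n-1}=\tau(\cS\cF\M_n(\cO)).
\]
Lemma~\ref{lem: gluing} gives $E'\in\M_n(R)$ with $\tau(E')=p^{e-1}g$ and $pE'\in\cN$. As $A$ is monic, we can write $E'=AZ+E$ with $E$ constant. Then $p^{e-1}g=\chi_M\tr Z+\tau(E)$, and degrees force $\tr Z=0$. Finally, $pE=pE'-pAZ$ is a section of $\cN$.
\end{proof}

\begin{proposition}\label{prop: commutator}
Let $N\geq\max\{1,2d\}$ be an integer. If $E\in\M_n(\Zp)$ and $\tau(E)=0$, then $p^{N-1}E=MZ-ZM$ for some $Z\in\M_n(\Zp)$.
\end{proposition}

\begin{proof}
Take $\phi(Y,Y'):=AY+Y'A$ on $\M_n(R)^2$. Let $\cK_0$ be generated by $(I,-I)$ and the pairs $(WA,-AW)$. Conjugating $Y$ by $V$ and $Y'$ by $U^{-1}$, we may assume locally that $A=\Sigma$. Then $\cK$ has basis
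\[
\kappa_{ik}:=s_{\min\{i,k\}}^{-1}\,(e_{ik}\Sigma,\,-\Sigma e_{ik}).
\]
We have $s_{n-1}\kappa_{ik}\in\cK_0$ for $(i,k)\neq(n,n)$. The relation $\sum_i\kappa_{ii}=(I,-I)$ gives the remaining case. Thus $\cS\cK\subseteq\cK_0$.

By the first paragraph of the previous proof, $\cS E$ lies locally in the image of $\phi$. Since $p^N$ is a section of $\cS^2\cF$, Lemma~\ref{lem: gluing} gives $p^{N-1}E=AY+Y'A$ with $Y,Y'\in\M_n(R)$. Write $Y'=AW+Z$ with $Z$ constant. Then $p^{N-1}E-ZA=A(Y+WA)$. Comparing leading terms in $x$ gives $Y+WA=-Z$, so $p^{N-1}E=ZA-AZ=MZ-ZM$.
\end{proof}

\section{The characteristic polynomials of the lifts}\label{sec: lattice}

Let $N$ be sufficient for $M$, and write $d=d(M)$ and $\Lambda=\Lambda_M$. We first study the effect of one new digit. For a quadratic map $q$ between $\Fp$-vector spaces, let
\[
\rad q:=\{E_1: q(E+E_1)=q(E)\text{ for all }E\}.
\]

\begin{lemma}\label{lem: one digit}\leavevmode
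\begin{enumerate}[(a)]
\item Every lift $M'$ of $M+O(p^N)$ satisfies $\chi_{M'}\in\chi_M+p^N\Lambda$ and $\Lambda_{M'}=\Lambda$.
\item The maps $\tau$ and $p^NQ_2$ induce maps $\bar\tau,q\colon\M_n(\Fp)\to\Lambda/p\Lambda$, and
\[
p^{-N}(\chi_M-\chi_{M+p^NE})\equiv\bar\tau(E)-q(E)\pmod{p\Lambda}.
\]
If $N\geq2d$, then $q=0$.
\item Every value of $q$ lies in $\bar\tau(\rad q)$. Consequently $\bar\tau-q$ is surjective.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g$ be a minor of $A$ of size $n-j$, with $j\geq2$. Since $d\leq(N+1)/2$, we have $(j-1)N+1\geq jd$. Proposition~\ref{prop: division} gives $p^{(j-1)N}g\in\Lambda$. With \eqref{eq: expansion}, this proves the first claim of (a). Expanding the cofactors of $A-p^NE$ in the same way gives $\Lambda_{M'}\subseteq\Lambda$. Equality follows by symmetry.

The stronger inequality $(j-1)N\geq jd$ holds if $N\geq2d$. It also holds if $j\geq3$ and $N\geq3$. In these cases $p^{(j-1)N}g\in p\Lambda$, which proves (b).

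For (c), the case $q=0$ is clear. So assume $N\geq3$, and hence $N-1\geq d$. Let $E_0\in\M_n(\Zp)$. By Proposition~\ref{prop: division} with $j=2$ and $e=N+1$, there is an $E_1\in\M_n(\Zp)$ with
\[
\tau(E_1)=p^NQ_2(E_0),\qquad pE_1\in\cN.
\]
We claim that $E_1$ reduces to an element of $\rad q$. In Smith coordinates, up to a unit,
\[
Q_2(E)=\sum_{i<k}\frac{s_1\cdots s_n}{s_is_k}\,(E_{ii}E_{kk}-E_{ik}E_{ki}).
\]
For $i<k$, the four Smith coordinates of $pE_1$ indexed by $\{i,k\}^2$ are divisible by $s_i$. So for any $E\in\M_n(\Zp)$, the $(i,k)$ term of
\[
g:=p\,\bigl(Q_2(E+E_1)-Q_2(E)\bigr)
\]
is divisible by $s_1\cdots s_n/s_k$, and therefore by $s_1\cdots s_{n-1}$. Thus $g$ is a section of $I_{n-1}\cO$. Proposition~\ref{prop: division} with $j=1$ and $e=N-1$ gives $p^{N-2}g\in\Lambda$. This says that $q(E+E_1)=q(E)$, as claimed.

Now let $\lambda\in\Lambda/p\Lambda$. Choose $E_0$ with $\bar\tau(E_0)=\lambda$, and then $E_1\in\rad q$ with $\bar\tau(E_1)=q(E_0)$. We get $(\bar\tau-q)(E_0+E_1)=\lambda$.
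\end{proof}

\begin{theorem}\label{thm: lattice}
\latticeTheorem
\end{theorem}

\begin{proof}
(a) One inclusion is Lemma~\ref{lem: one digit}(a). Let $f\in\chi_M+p^N\Lambda$. By Lemma~\ref{lem: one digit}, there is a lift $M_1$ with $f\in\chi_{M_1}+p^{N+1}\Lambda$. This lift has the same depth and the same lattice as $M$, and $N+1$ is sufficient for it. Repeating the argument gives a convergent sequence of lifts, whose limit has characteristic polynomial $f$.

(b) All lifts have the same depth, so we may assume that one of the two is $M$. Write the other as $M'=M+p^eE$ with $e\geq N$. Lemma~\ref{lem: one digit}(b) at precision $e$ gives $\tau(E)=p\,\tau(E')$ for some $E'\in\M_n(\Zp)$. By Proposition~\ref{prop: commutator}, we have $p^{N-1}(E-pE')=MZ-ZM$ with $Z$ integral. Put $U:=I+p^{e-N+1}Z$. Then
\[
UM'U^{-1}=M-p^e(E-pE')U^{-1}+p^eUEU^{-1}\equiv M\pmod{p^{e+1}}.
\]
We repeat with $e+1$ in place of $e$. The product of the successive matrices $U$ converges in $I+p\M_n(\Zp)$, and its limit conjugates $M'$ to $M$.
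\end{proof}

Combining the theorem with Lemma~\ref{lem: flags}, we can read the possible block triangular forms from the coset.

\begin{corollary}
Let $N$ be sufficient for $M$. Then $M$ is conjugate over $\Zp/p^N\Zp$ to a block upper triangular matrix with block sizes $n_1,\dots,n_r$ if and only if $\chi_M+p^N\Lambda_M$ contains a product of monic polynomials in $\Zp[x]$ of these degrees.
\end{corollary}

\section{Below the threshold}\label{sec: hardness}

In this section $p$ is fixed. In Example~\ref{ex: two clusters}, a second-order term escapes from the lattice. We now show that such terms can encode a system of bilinear equations.

\subsection{Bilinear systems and weights}\label{sec: weights}

We reduce from graph $3$-colourability, which is NP-complete \cite{GJ79}. Given a graph, number the pairs (vertex, colour) from $1$ to $\rho$. Consider the following equations in $b=(b_0,\dots,b_\rho)$ and $c=(c_0,\dots,c_\rho)$:
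\begin{equation}\label{eq: system}
\begin{aligned}
&b_0c_0=1,&\qquad&\textstyle\sum_{i\text{ at }u}b_ic_0=1\ \text{ for each vertex }u,\\
&b_ic_0-b_0c_i=0\ \text{ for each }i\geq 1,&&b_ic_j=0\ \text{ if $i,j$ have equal colours and adjacent vertices}.
\end{aligned}
\end{equation}
A colouring gives a solution $b=c\in\{0,1\}^{\rho+1}$ over $\Z$. Conversely, given a solution over $\Fp$, choose at each vertex an $i$ with $b_i\neq0$. Then $c_i\neq0$ too, and the chosen colours form a proper colouring.

A \emph{weighting of height $H$} for a square integer matrix $B$ is a list of integers $0\leq w_i\leq H$ such that $B_{ij}=0$ whenever $w_i>w_j+1$. With $D:=\diag(p^{w_i})$, the matrix
\[
M:=p\,D^{-1}BD
\]
is integral. Its lifts at precision $N$ are the matrices $p\,D^{-1}(B+\Xi)D$ with
\begin{equation}\label{eq: weights}
v(\Xi_{ij})\geq N-1+w_i-w_j .
\end{equation}
Suppose that $B\bmod p$ has a cyclic vector. If $M'\in\M_n(\overline{\Qp})$ and $\|M'-M\|<p^{-H-1}$, then $p^{-1}DM'D^{-1}$ is integral with the same reduction as $B$, so it is not derogatory. Hence $d(M)\leq H+1$ in this case.

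\subsection{Generalized $0$-eigenspaces}

Fix $N\geq4$, and put $H:=\lceil N/2\rceil$ and $a:=N-1-H$. Then
\[
H\geq2,\qquad a\geq1,\qquad N-1\geq2a+1.
\]
Number the equations \eqref{eq: system} by the integers $s$ in an interval $H\leq s<\ell$, and write them as $b^TG_sc=h_s$. Put $r:=2\rho+3$.

\begin{proposition}\label{prop: reduction}
For every $m\geq3\ell$ one can construct, in time polynomial in $m$, an integer matrix $M$ of size $m(r+1)$ with $d(M)\leq H+1$ and with the following property. If the graph is $3$-colourable then $\nu_N(M)\geq m$, and otherwise $\nu_N(M)<\ell$.
\end{proposition}

\begin{proof}
All indices start at $0$. We take $M=pD^{-1}BD$ for a weighted matrix $B=B_1\oplus B_2$.

\emph{The first block.} Let $h:=\sum_sh_sx^s$ and $B_1:=\comp(x^m+p^{2a}h)$. Its weights are
\[
w_i=\min\{i,H\}\quad\text{and}\quad w_{m-1-i}=H-\min\{i,H\}\qquad\text{for }0\leq i<\ell,
\]
and $w_i=1$ for $\ell\leq i<m-\ell$. This is a weighting, because $w_0=0$ and $w_{i+1}\leq w_i+1$. We record that
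\begin{equation}\label{eq: extremes}
w_i=0\ \Longrightarrow\ i=0\text{ or }i\geq m-\ell,\qquad\quad w_j=H\ \Longrightarrow\ j=m-1\text{ or }j<\ell.
\end{equation}

\emph{The second block.} Let $\Gamma$ be the $r\times r$ matrix that has $\sum_sG_sx^s$ in rows $0,\dots,\rho$ and columns $\rho+2,\dots,2\rho+2$, and is zero elsewhere. Let $\Pi$ be the cyclic shift $e_i\mapsto e_{i+1}$ of size $r$. Define
\[
P:=x^mI+\Pi-\Pi\Gamma\Pi,\qquad B_2:=\comp(P).
\]
We give the last block of coordinates the weight $H$, and block $j$ the weight $\min\{j,H-1\}$ for $j<m-1$. Since $\Gamma\Pi\Gamma=0$, we have
\begin{equation}\label{eq: inverse}
P^{-1}\equiv\Pi^{-1}+\Gamma\pmod{x^m}.
\end{equation}
The matrix $\Pi\Gamma\Pi$ is upper triangular, so $P$ is a Hessenberg matrix with ones on its subdiagonal. It follows that $B_2\bmod p$ is not derogatory. It is invertible, as $P(0)=\Pi$. Since $B_1\bmod p$ is a nilpotent Jordan block, $B\bmod p$ has a cyclic vector. Thus $d(M)\leq H+1$.

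\emph{The Schur complement.} Let $\Xi$ satisfy \eqref{eq: weights}, with blocks $\Xi^{11},\Xi^{12},\Xi^{21},\Xi^{22}$. Every entry of $\Xi$ has valuation at least $a$. Equality is possible only in a row of weight $0$ and a column of weight $H$. The matrix $xI-B_2-\Xi^{22}$ is invertible over $\Zp[[x]]$. So $\chi_{B+\Xi}$ is a unit of $\Zp[[x]]$ times
\[
\psi:=\det(xI-J-Y),\qquad Y:=(B_1-J)+\Xi^{11}+S,\qquad S:=\Xi^{12}(xI-B_2-\Xi^{22})^{-1}\Xi^{21},
\]
where $J:=\comp(x^m)$. The multiplicity of the eigenvalue $0$ in the corresponding lift is the order of $\psi$ at $x=0$.

Let $p^a\beta^T$ be the part of row $0$ of $\Xi^{12}$ that lies in the last block. Let $p^a\gamma$ be the part of column $m-1$ of $\Xi^{21}$ that lies in block $0$. Let $b$ consist of the first $\rho+1$ coordinates of $\beta$, and $c$ of the last $\rho+1$ coordinates of $\gamma$. We claim that the coefficients of $\psi$ satisfy
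\begin{equation}\label{eq: windows}
[x^s]\,\psi\equiv p^{2a}\,(h_s-b^TG_sc)\pmod{p^{2a+1}}\qquad\text{for }H\leq s<\ell.
\end{equation}

We expand $\psi$ in the entries of $Y$. Terms of degree three or more vanish modulo $p^{2a+1}$. The determinant is homogeneous of degree $m$ if $x$ has degree $1$ and $Y_{ij}$ has degree $j-i+1$. So a quadratic term is a multiple of
\[
Y_{ij}Y_{i'j'}\,x^{m-2+i+i'-j-j'},\qquad i\neq i',\ j\neq j'.
\]
It vanishes modulo $p^{2a+1}$ unless $i,i'$ have weight $0$ and $j,j'$ have weight $H$. In that case \eqref{eq: extremes} gives $i+i'\geq m-\ell$ and $j+j'\leq m+\ell-2$. The exponent of $x$ is then at least $m-2\ell\geq\ell$. So the quadratic terms do not affect \eqref{eq: windows}.

The linear term is $-\sum_{i\leq j}Y_{ij}\,x^{i+(m-1-j)}$, and we take the three summands of $Y$ in turn.
\begin{itemize}
\item The summand $B_1-J$ contributes $p^{2a}h_s$.
\item An entry of $\Xi^{11}$ contributes to $x^s$ only if $j=m-1-k$ with $i+k=s$. Then $w_i-w_j=\min\{i,H\}+\min\{k,H\}-H\geq0$. So this entry has valuation at least $N-1\geq2a+1$.
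\item An entry $S_{ij}$ vanishes modulo $p^{2a+1}$ unless $w_i=0$ and $w_j=H$. If also $i+(m-1-j)<\ell$, then $(i,j)=(0,m-1)$ by \eqref{eq: extremes}. We have $S_{0,m-1}\equiv p^{2a}\beta^TP^{-1}\gamma \pmod{p^{2a+1}}$. By \eqref{eq: inverse}, this entry contributes $-p^{2a}b^TG_sc$.
\end{itemize}
This proves \eqref{eq: windows}.

\emph{Conclusion.} If $\nu_N(M)\geq\ell$, then \eqref{eq: windows} gives a solution of \eqref{eq: system} over $\Fp$, so the graph is $3$-colourable. Conversely, let $b,c$ be a solution over $\Z$. Take $\beta=(b,0)$ and $\gamma=(0,c)$, and let all other entries of $\Xi$ be zero. Then $S$ vanishes outside position $(0,m-1)$, and
\[
\psi=x^m+p^{2a}\bigl(h-\beta^TP^{-1}\gamma\bigr).
\]
Here $\beta^T\Pi^{-1}\gamma=0$ and $\beta^T\Gamma\gamma=h$. By \eqref{eq: inverse}, $\psi$ is divisible by $x^m$.
\end{proof}

\subsection{Schur forms at three digits}

For $N=3$ and $H=2$, the dominant corner of $\Xi$ is no longer small. We use it to move the whole spectrum.

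\begin{theorem}\label{thm: three digits}
\threeDigits
\end{theorem}

\begin{proof}
By Lemma~\ref{lem: flags}, a nilpotent lift exists if and only if $M$ is conjugate modulo $p^3$ to a strictly upper triangular matrix. So $U\bmod p^3$ is a certificate for either problem, and the first property implies the second. It suffices to construct, from a graph, a matrix $M$ such that colourability implies the first property and the second property implies colourability.

\emph{A determinantal equation.} The system \eqref{eq: system} is linear in the matrix $Z=bc^T$. As a linear system it has an integer solution $Z^0$: put $Z^0_{00}=1$, put $Z^0_{i0}=Z^0_{0i}=1$ when $i$ has the first colour, and put zeros elsewhere. Let $W$ be the group of integer solutions of the homogeneous linear system. A basis of $W$ can be found in polynomial time \cite{KB79}. With $k:=\rho+2$ and $t:=2k^2$, define polynomials in $y$ by
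\[
\hat b:=\sum_ib_iy^{i+1},\qquad \hat c:=\sum_jc_jy^{(j+1)k},\qquad \hat Z:=\sum_{i,j}Z_{ij}y^{i+1+(j+1)k}.
\]
Then $\hat b\,\hat c=\widehat{bc^T}$. The exponents in $\hat Z$ are distinct, lie between $k$ and $k^2$, and are not multiples of $k$. Let $V_1$ be the group of all $\hat c+\hat Z+y^t\hat c'$ with $c,c'$ integral and $Z\in W$. Let $V_2$ be the group of all $\hat b$ with $b$ integral. For $f_1,f_2\in V_1$ and $g_1,g_2\in V_2$, consider
\begin{equation}\label{eq: Delta}
\Delta:=\det\begin{bmatrix}1+\hat Z^0+f_1&y^t+g_1\\ f_2&1+g_2\end{bmatrix}.
\end{equation}
An integer solution $b,c$ of \eqref{eq: system} gives $\Delta=1$, on taking
\[
g_1=\hat b,\qquad g_2=0,\qquad f_2=\hat c,\qquad f_1=\hat b\,\hat c-\hat Z^0+y^t\hat c.
\]

Conversely, suppose that $\Delta=1$ in $\Fp[y]$. Reducing modulo $y^k$ gives $g_2=0$, so
\[
\hat Z^0+f_1=(y^t+g_1)f_2.
\]
The terms of degree at least $2t$ show that $f_2$ has no terms of degree at least $t$. Hence $\deg(g_1f_2)<t$. The terms of degree at least $t$ now show that $f_2=\hat c$ for some $c$. Write $g_1=\hat b$. The remaining terms with exponent not divisible by $k$ show that $bc^T$ lies in $Z^0+W$ modulo $p$. So \eqref{eq: system} has a solution over $\Fp$.

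\emph{The matrix.} Write the matrix in \eqref{eq: Delta} as $I-C(y)-E\,G(y)$. Here $C$ is fixed, the rows of $G$ form a basis of $V_1\oplus V_2$, and $E$ is an arbitrary integer matrix with two rows. Neither $C=\sum C_jy^j$ nor $G=\sum G_jy^j$ has a constant term, and both have degree less than $2t$. Put $e:=p+1$. Let $B_E$ act on vectors $\xi_1,\dots,\xi_{2et}\in\Z^2$, and a vector $\eta$ with one entry for each row of $G$, by
\[
\xi_1'=\sum_jC_j\xi_{ej}+E\eta,\qquad \xi_{i+1}'=\xi_i,\qquad \eta'=\sum_jG_j\xi_{ej-1}.
\]
Eliminating all coordinates but $\xi_1$ gives $\chi_{B_E}=x^n\Delta(x^{-e})$.

Give $\xi_1$ the weight $0$, the other $\xi_i$ the weight $1$, and $\eta$ the weight $2$. This is a weighting because $e\geq3$. Let $M:=pD^{-1}B_0D$, where $B_0$ is $B_E$ at $E=0$. By \eqref{eq: weights} with $N=3$, each $pD^{-1}B_ED$ is a lift of $M+O(p^3)$. Moreover, for every lift, $B_0+\Xi$ is integral and is congruent modulo $p$ to some $B_E$.

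If the graph is $3$-colourable, then some $B_E$ is nilpotent, and so is the corresponding lift. If $M$ is triangularizable modulo $p^3$, then some lift has all of its eigenvalues in $\Qp$. Hence some $x^n\Delta(x^{-e})$ splits over $\Fp$. The non-zero roots of this polynomial are permuted freely by the $(p+1)$-th roots of unity in $\overline{\Fp}$, and $\Fp$ has fewer than $p+1$ elements. So there are no such roots, and $\Delta=1$ in $\Fp[y]$. The graph is therefore $3$-colourable.
\end{proof}

\section{The main algorithm}\label{sec: main}

Algorithm~\ref{algo: main} reverses the order used by a staircase algorithm. It first chooses the characteristic polynomial, then constructs a lift with that polynomial, and only afterwards computes kernels.

\begin{algorithm}[ht]
\caption{\texttt{maximal\_GZE}}
\label{algo: main}
\begin{algorithmic}[1]
\REQUIRE An integer matrix $M$ with entries in $[0,p^N)$, where $N$ is sufficient for $M$.
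\ENSURE $\nu_N(M)$, and a basis modulo $p^N$ of a generalized $0$-eigenspace of that dimension.
\STATE Compute $\chi_M$, $\adj(xI-M)$, and a basis of $\Lambda:=\Lambda_M$ with integer coefficients.
\STATE\label{step: polynomial} Find the largest $k$ such that $\chi_M+p^N\Lambda$ contains a multiple of $x^k$, and such a multiple $f\in\mathbb{Q}[x]$.
\FOR{$e=N,\dots,(n+1)N-1$}
\STATE\label{step: digit} Find $E$ with entries in $[0,p)$ such that $f\in\chi_{M+p^eE}+p^{e+1}\Lambda$. Set $M:=M+p^eE$.
\ENDFOR
\STATE Set $U:=I$.
\FOR{$i=0,\dots,k-1$}
\STATE\label{step: kernel} Find a vector of norm $1$ killed modulo $p^{(n+1-i)N}$ by the trailing block of $M$ of size $n-i$.
\STATE Make it the first column of some $V\in\GL_{n-i}(\Zp)$. Conjugate $M$ by $I_i\oplus V$, and set $U:=U(I_i\oplus V)$.
\ENDFOR
\RETURN $k$ and the first $k$ columns of $U$ modulo $p^N$.
\end{algorithmic}
\end{algorithm}

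\subsection{Proof of the Main Theorem}

\begin{theorem}\label{thm: main}
\mainTheorem
\end{theorem}

\begin{proof}
(a) The first line is exact linear algebra over $\Z$. For each $k$, step~\ref{step: polynomial} asks whether a linear system with integer coefficients has a solution over $\Zp$. The Smith form decides this in polynomial time \cite{KB79}, and it gives a rational solution if there is one. By Theorem~\ref{thm: lattice}(a), we have $k=\nu_N(M)$.

For step~\ref{step: digit}, we follow the last paragraph of the proof of Lemma~\ref{lem: one digit}. The map $q$ can be evaluated by computing a characteristic polynomial. Its radical is found by linear algebra over $\Fp$: take the kernel of the bilinear map $q(E+E')-q(E)-q(E')$, and then the kernel of $q$ on that subspace, where $q$ is additive. Two more linear systems give $E$. After the first loop, Theorem~\ref{thm: lattice}(a) shows that $M$ agrees modulo $p^{(n+1)N}$ with a lift $M'$ of the input such that $\chi_{M'}=f$.

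Consider step~\ref{step: kernel} for $i=0$. The matrix $M'$ is singular, and $v(s_{n-1}(M'))\leq d(M')<N$. The Smith form of $M'$ shows that a vector killed modulo $p^e$, for $e>N$, is congruent modulo $p^{e-N}$ to a vector in $\ker M'$. So the computed change of basis agrees with an exact deflation of $M'$, with a loss of at most $N$ digits.

The trailing block of this exact deflation has depth at most $d(M')$. Indeed, replacing the block by a derogatory matrix gives the whole matrix two independent left eigenvectors for one eigenvalue. We can therefore repeat the argument $k\leq n$ times, and at least $N$ digits remain. The first $k$ columns of $U$ then agree modulo $p^N$ with a basis of an $M'$-invariant direct summand of $\Zp^n$ on which $M'$ is nilpotent. By the maximality of $k$, this summand spans the generalized $0$-eigenspace of $M'$.

There are $nN+k$ iterations in total. Each is linear algebra on numbers of polynomial length, since the second loop can be run modulo $p^{(n+1)N}$.

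(b) We apply Proposition~\ref{prop: reduction}. Since $N\leq2\delta-2$, we have $d(M)\leq\lceil N/2\rceil+1\leq\delta$. Choose $m:=(\ell(r+1))^{\lceil1/\varepsilon\rceil}$. This is at least $3\ell$ and is polynomial in the size of the graph. With $n=m(r+1)$, both $\ell$ and $r+1$ are at most $n^\varepsilon$. So $\nu_N(M)\geq m\geq n^{1-\varepsilon}$ if the graph is $3$-colourable, and $\nu_N(M)<\ell\leq n^\varepsilon$ otherwise.
\end{proof}

\section{Practicality}\label{sec: practicality}

Most matrices in a ball have depth close to the precision that defines the ball, even if its centre is derogatory. The following is an elementary bound on the volume of a tube, of the kind used over $\mathbb{C}$ in \cite{Dem88}.

\begin{proposition}
Let $M_0\in\M_n(\Zp)$, and let $m\geq0$ and $s\geq1$ be integers. If $M$ is Haar-distributed in $M_0+p^m\M_n(\Zp)$, then $d(M)\leq m+s$ with probability at least $1-2n^3p^{-s}$.
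\end{proposition}

\begin{proof}
Let $\Theta(M)$ be the discriminant of $\chi_M$. It is a non-zero polynomial, it has degree at most $2n-2$ in each entry, and it vanishes on derogatory matrices. Let $T$ be a matrix of variables, and scale $\Theta(M+p^{m+s}T)$ to have Gauss norm $1$. If $d(M)>m+s$, this polynomial has a zero over $\overline{\Zp}$, so its reduction involves some variable $T_{ij}$. The latter condition depends only on $M\bmod p^{m+s}$.

Fix $(i,j)$ and the other entries of $M$. Regard $\Theta$ as a polynomial in the $(i,j)$ entry, over the field of rational functions in the other variables with its Gauss valuation. The condition says that this polynomial has a root within $p^{-m-s}$ of $M_{ij}$ in an algebraically closed valued extension. This happens for at most $2n-2$ of the $p^s$ possible classes of $M_{ij}$. We sum over $(i,j)$.
\end{proof}

For a Haar-distributed matrix in $\M_n(\Zp)$, therefore, $O(1+\log_pn)$ digits are sufficient with high probability. In a ball of radius $p^{-m}$ the corresponding number is $2m+O(1+\log_pn)$.

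We have not implemented or optimized Algorithm~\ref{algo: main}. It needs only $N$ digits of the input, but it computes with many more. We also leave open the complexity of $\nu_N(M)$ below the threshold for bounded depth and $N\leq3$, and the analogue of Theorem~\ref{thm: three digits} at two digits.

\end{document}
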